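# The Price of Utility Robustness in Policy-Gradient Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust general-utility reinforcement learning (RL), introduced by Liu, Wu, Summa and Zheng (2026), trains a policy against the worst utility in an ambiguity set. We determine how many exact policy-gradient evaluations a deterministic algorithm needs to find an $\varepsilon$-stationary point of the worst-case objective. With $N$ state-action pairs and utility gradients bounded in $\ell_p$, $2\le p\le\infty$, the answer is
$$\Theta\Big(\varepsilon^{-2}\min\big\{N^{\frac{p-2}{4p}},\ \varepsilon^{-\frac{p-2}{3p+2}}\big\}\Big).$$
For entrywise bounded rewards this is $\Theta(\min\{N^{1/4}\varepsilon^{-2},\varepsilon^{-7/3}\})$. Under the Euclidean bound assumed by Liu et al., it is $\Theta(\varepsilon^{-2})$, the same as for a single known reward. The lower bound holds for reward-robust problems with one state. The matching algorithm needs neither concavity in the uncertain parameter nor a Minty condition. For every $p$, the exponent is smaller than in the optimal rate $\Theta(\varepsilon^{-3})$ for general nonconvex-concave minimax problems.

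## 1 Introduction

RL with general utility minimizes a function of the occupancy measure $\lambda_\theta$ of a policy, and covers tasks such as exploration and imitation (Hazan et al. 2019; Zhang et al. 2020). Liu et al. (2026) allow this function to be misspecified and study
$$\min_{\theta\in\Theta}\Gamma(\theta),\qquad \Gamma(\theta):=\max_{\xi\in\Xi}f_\xi(\lambda_\theta).$$
Suppose $f$ is $\mu$-strongly concave in $\xi$. With exact gradients and the largest permitted step size, their Theorem 2 reaches an $\varepsilon$-stationary point of $\Gamma$ after $O(\kappa\varepsilon^{-2})$ policy gradients, where $\kappa$ grows like $1/\mu$. For nonconcave utilities they analyze a different residual under a Minty condition.

General minimax theory suggests a limit to any improvement. Its optimal rates are of order $\sqrt\kappa\,\varepsilon^{-2}$ with strong concavity (Li et al. 2021; Zhang et al. 2021) and $\varepsilon^{-3}$ with concavity alone (Pan, Zheng and Li 2026). However, the hard instances behind these rates need not come from a policy. In RL, the adversary acts only through a probability distribution whose score is bounded. We show that this restriction changes the optimal rate.

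### 1.1 Main Contribution

Define the **price of robustness**
$$m_p(N,\varepsilon):=\min\big\{N^{\frac{p-2}{4p}},\ \varepsilon^{-\frac{p-2}{3p+2}}\big\},$$
with exponents $1/4$ and $1/3$ at $p=\infty$.

Our main result is a *lower bound* of $\Omega(m_p\varepsilon^{-2})$ evaluations (Theorem 1). Standard hard instances spend a fresh adversarial dimension on every query. A bounded score makes this wasteful, because the adversary's influence per dimension falls as dimensions are added. Our instance instead reuses the same actions across many stages, hiding a new linear map in each stage. A clock variable keeps the stages apart without creating stationary points.

Next, we give a *matching algorithm* (Theorem 2). A bounded, Lipschitz score makes the reweighted Jacobian of $\lambda_\theta$ bounded and Lipschitz in a Schatten norm (Proposition 1). We can therefore carry the low-rank matrix model of Karmarkar, O'Carroll and Sidford (2025) across many policy updates and share the cost of learning it.

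Finally, both bounds transfer to the stationarity criterion in Theorem 2 of Liu et al. Under their assumptions, $O(\kappa\varepsilon^{-2})$ improves to $O(\varepsilon^{-2}+\sqrt\kappa\log\kappa)$ (Corollary 1).

Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Preliminary

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{S_\sigma}$ for the $\ell_\sigma$ norm of the singular values. Throughout, $p\in[2,\infty]$ and
$$\frac1q=1-\frac1p,\qquad \frac1\sigma=\frac12+\frac1p,$$
so $q,\sigma\in[1,2]$. Constants in lower bounds are absolute. Constants in upper bounds depend only on the discount factor.

**RL with General Utility.** Consider a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, a fixed initial distribution and discount $\gamma\in(0,1)$. The policy $\pi_\theta$ has occupancy measure
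$$\lambda_\theta(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\theta(s_t=s,a_t=a).$$
Let $J_\theta$ be the Jacobian of $\theta\mapsto\lambda_\theta$. Then $J_\theta^\top c$ is the ordinary policy gradient for the cost vector $c$.

## 3 Policy-Gradient Complexity of Robust Utility RL

### 3.1 Problem Formulation

**Assumption 1.** The set $\Theta$ is convex and compact. The policy is positive and differentiable near $\Theta$. On $\Theta$, each score $\nabla_\theta\log\pi_\theta(a|s)$ has norm at most $1$ and is $1$-Lipschitz.

**Assumption 2.** The set $\Xi$ is compact and $f$ is continuous. Each $f_\xi$ is convex and differentiable, with $\|\nabla_\lambda f_\xi(\lambda)\|_p\le1$.

Assumption 1 is the policy assumption of Liu et al., after rescaling $\theta$. Assumption 2 imposes no concavity in $\xi$.

Put $L:=4/(1-\gamma)^2$. By Proposition 1 below, $\Gamma+\frac L2\|\cdot\|^2$ is convex, so
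$$\hat\theta:=\arg\min_{\theta'\in\Theta}\ \Gamma(\theta')+L\|\theta'-\theta\|^2$$
is unique. We call $\theta$ **$\varepsilon$-stationary** if $2L\|\theta-\hat\theta\|\le\varepsilon$. This is the standard Moreau-envelope criterion (Davis and Drusvyatskiy 2019), which remains meaningful when $\Gamma$ is nonsmooth.

An algorithm knows $\mathcal S,\mathcal A,\gamma,\Theta,\Xi$ and $f$. It accesses the policy and the environment through **evaluations**
$$(\theta,c,v)\longmapsto(\lambda_\theta,\ J_\theta^\top c,\ J_\theta v),$$
where $\theta\in\Theta$ and $c,v$ are arbitrary. The first two outputs are the quantities that Liu et al. estimate by Monte Carlo. The third is a directional derivative of the first. Computation between evaluations is free.

Let $Q_p(N,\varepsilon)$ be the least worst-case number of evaluations with which a deterministic algorithm finds an $\varepsilon$-stationary point. The worst case is over instances satisfying Assumptions 1 and 2 with $|\mathcal S||\mathcal A|\le N$. The dimension and diameter of $\Theta$ are unrestricted.

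### 3.2 Examples

**Example 1: Euclidean bounds.** For $p=2$, the gradient bound in Assumption 2 is the one in Assumption 3 of Liu et al., after rescaling $f$.

**Example 2: Reward-robust RL.** Let $f_\xi(\lambda)=-\langle\xi,\lambda\rangle$. Assumption 2 says that the ambiguity set lies in the unit $\ell_p$ ball. Rewards in $[-1,1]$ correspond to $p=\infty$.

**Example 3: Constrained RL.** A Lagrangian with entrywise bounded costs and $\ell_1$-bounded multipliers satisfies Assumption 2 with $p=\infty$, after rescaling.

### 3.3 Gradients of the Occupancy Measure

Let $U(\lambda):=\max_\xi f_\xi(\lambda)$ and $h(c):=\max_\lambda\{\langle c,\lambda\rangle-U(\lambda)\}$, where $\lambda$ ranges over the simplex. Then
$$U(\lambda)=\max_{\|c\|_p\le1}\ \langle c,\lambda\rangle-h(c).\tag{1}$$
Indeed, every term on the right is at most $U(\lambda)$, with equality at $c=\nabla f_\xi(\lambda)$ for a maximizing $\xi$. Formula (1) extends $U$ to all vectors as a convex function that is $1$-Lipschitz in $\ell_1$. In particular, $\max\Gamma-\min\Gamma\le2$.

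Since policies are positive, the support of $\lambda_\theta$ does not depend on $\theta$. One evaluation reveals it, and we discard all other pairs.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) The function $\Gamma+\frac L2\|\cdot\|^2$ is convex, and for $\theta,\theta'\in\Theta$,*
$$\big|\Gamma(\theta')-U(\lambda_\theta+J_\theta(\theta'-\theta))\big|\le\tfrac L2\|\theta'-\theta\|^2.$$

*(b) Fix $\bar\theta\in\Theta$. Let $D:=\operatorname{diag}(\lambda_{\bar\theta})^{1/2-1/p}$, $B_\theta:=D^{-1}J_\theta$ and $r_0:=(1-\gamma)/4$. Then $\|Dc\|\le\|c\|_p$ for all $c$. Moreover, for $\theta,\theta'\in\Theta$ within distance $r_0$ of $\bar\theta$,*
$$\|B_\theta\|_{S_\sigma}\le C_\gamma,\qquad \|B_\theta-B_{\theta'}\|_{S_\sigma}\le C_\gamma\|\theta-\theta'\|,$$
*where $C_\gamma$ depends only on $\gamma$.*

**Remark:** Ordinary smoothness controls only the largest singular value. Part (b) says that at most $(C_\gamma/\tau)^\sigma$ singular values exceed $\tau$. It also limits how fast new large singular values can appear.

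## 4 Hard Instance and Lower Bound

### 4.1 Example of a Hard Policy Class

The instance has $I$ *stages*. Each stage has $n$ *gates*, and each gate has $m$ *links*. Given a scale $\Lambda\ge n$, set
$$m=\big\lfloor n^{\frac{p-2}{3p+2}}\big\rfloor,\qquad I=\lfloor\Lambda^2/n\rfloor,\qquad k=2n(m+1),\qquad T=I\big(n(m+1)+1\big).$$
We assume $n\ge n_0$ for a large absolute constant $n_0$.

**Variables.** Stage $i\in\{1,\dots,I\}$ has a vector $x_i=(x_{ijl})$, with $1\le j\le n$ and $0\le l\le m$, and a scalar *flag* $u_i$. Gate $j$ has entrance $a_{ij}:=x_{ij0}$ and exit $b_{ij}:=x_{ijm}$. We put $u_0:=n$ and $b_{i0}:=u_{i-1}$. These $T$ variables are numbered in the order $x_1,u_1,\dots,x_I,u_I$, with each $x_i$ ordered lexicographically.

The algorithm sees only rotated variables. Write
$$\Lambda\theta=\zeta=(t,\zeta_0,\dots,\zeta_I),\qquad \zeta_i\in\mathbb R^{3T}.$$
The set $\Theta$ is defined by $0\le t\le In$ and $\|\zeta_i\|\le\varrho_i$, where $\varrho_0=20n\sqrt I$ and $\varrho_i=20\sqrt n$ for $i\ge1$. We call $t$ the *clock*. We set
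$$(u_1,\dots,u_I)=O_0^\top\zeta_0,\qquad x_i=O_i^\top\zeta_i,$$
where the hidden matrices $O_i$ have orthonormal columns.

**Scalar part.** Let $\psi(w)=3w^2-2w^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Define $\Phi$, $W$ and $\Psi$ by
$$\Phi(w)=6\psi\big(\tfrac{w+2}5\big),\qquad W'(w)=-\psi(-w),\qquad \Psi'(w)=\psi(w)\psi(n+1-w),$$
with $W(0)=\Psi(0)=0$. Then $\Phi'\ge1$ on $[-1,2]$, $W'=-1$ on $(-\infty,-1]$, and $\Psi'=1$ on $[1,n]$.

For $1\le i\le I$, let
$$\chi_i(t)=\psi\big(\tfrac{3t}n-3i+3\big)\,\psi\big(3i-\tfrac{3t}n\big),\qquad S_i(t)=\psi\big(\tfrac{3t}n-3i+2\big).$$
Put $S_0=1$, $S_{I+1}=0$ and $\beta_i=S_i-S_{i+1}$ for $0\le i\le I$. These functions have three properties.

- At each $t$, at most one $\chi_i$ is nonzero, and $\chi_i'$ vanishes wherever $\chi_i$ does.
- The $\beta_i$ are nonnegative and sum to $1$, with $\beta_0(0)=\beta_I(In)=1$.
- At each $t$, either exactly one $\beta_i$ is positive, or the positive ones are $\beta_{i-1},\beta_i$ and $\chi_i(t)=1$.

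Now define
$$\begin{aligned}
\varphi={}&\sum_{i=1}^I\sum_{j=1}^n\big[W(a_{ij})-\psi(b_{i,j-1})\Phi(a_{ij})\big]
+\sum_{i=1}^I\big[W(u_i)-\psi(b_{in})\Phi(u_i)-\Psi(u_i)\big]\\
&-\sum_{i=1}^{I-1}\psi(u_{i+1})\Phi(u_i)
+\Big[t-2\sum_{i=0}^I\psi(u_i/n)\int_0^t\beta_i\Big].
\end{aligned}$$
In the first sum, each raised exit pulls up the next entrance. The second sum raises the flag at the end of a stage. The third makes a raised flag pull up the preceding flag. The last bracket moves the clock forward when the current flag is raised, and backward otherwise.

**Links.** Nothing in $\varphi$ connects the entrance of a gate to its exit. The adversary supplies this connection. Let $d_0=d_m=1$, and let $d_l=m^{-1/2}$ for $0<l<m$. Define a matrix $A$, with one block per gate, by
$$(Ax)_{jl}=\sqrt m\,\Big(\frac{x_{jl}}{d_l}-\frac{x_{j,l-1}}{d_{l-1}}\Big),\qquad 1\le j\le n,\quad 1\le l\le m.$$
For hidden matrices $V_i\in\mathbb R^{k\times nm}$ with orthonormal columns, put
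$$R(\zeta)=\sum_{i=1}^I\omega_i\,V_iAx_i,\qquad \omega_i=\chi_i(t)\,\psi(u_{i-1}/n).$$
All stages share the output space $\mathbb R^k$. The factor $\chi_i$ lets only one stage use it at a time. The factor $\psi(u_{i-1}/n)$ prevents an algorithm from learning $V_i$ before it has finished stage $i-1$.

**Policy and utility.** We use the following theorem of Kashin (1977); see also Ball (1997, Lecture 4). There is an absolute $c>0$ such that, for every $k$, some orthogonal $k\times k$ matrix $Q$ satisfies $\|g\|_1+\|Qg\|_1\ge c\sqrt k\|g\|$ for all $g$.

On $\mathbb R^{2k}$ we have $(2k)^{-1/p}\|\cdot\|_1\le\|\cdot\|_q\le(2k)^{1/2-1/p}\|\cdot\|$. Stacking the identity on $Q$ and rescaling therefore gives a matrix $Z\in\mathbb R^{2k\times k}$, with rows $Z_z$, such that
$$\|g\|\le\|Zg\|_q\le C_0\|g\|,\qquad \|Z_z\|\le C_0k^{1/p-1/2},\tag{2}$$
where $C_0$ is absolute.

The MDP has one state and actions $(z,\pm)$ for $0\le z\le2k$, so $\lambda_\theta=\pi_\theta$. For a small absolute constant $\alpha\in(0,1)$, let
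$$\pi_\theta(0,\pm)=\frac14\pm\frac{\alpha}{\Lambda^2}\varphi(\zeta),\qquad
\pi_\theta(z,\pm)=\frac1{8k}\pm\frac{\alpha}{\Lambda^2}\big(ZR(\zeta)\big)_z\quad(z\ge1).$$
Let $\Xi$ be the unit $\ell_p$ ball of $\mathbb R^{2k}$. With the convention $\xi_0=1$, let
$$f_\xi(\lambda)=\frac14\sum_{z=0}^{2k}\xi_z\big(\lambda(z,+)-\lambda(z,-)\big).$$
This is a reward-robust problem, and its envelope is
$$\Gamma(\theta)=\frac{\alpha}{2\Lambda^2}\Big(\varphi(\zeta)+\|ZR(\zeta)\|_q\Big).\tag{3}$$

### 4.2 Lower Bound and Its Analysis

The analysis has three steps. We check that the instance is admissible, show that stationarity requires the last flag, and show that this flag can be hidden for $T$ queries.

**Lemma 1.** *For a sufficiently small absolute $\alpha$, the instance satisfies Assumptions 1 and 2 for every choice of the hidden matrices.*

**Lemma 2.** *If $\varepsilon\le\alpha/(100\Lambda)$, then every $\varepsilon$-stationary point has $u_I>0$.*

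**Lemma 3.** *For every deterministic algorithm, there are hidden matrices for which its first $T$ query points all have $u_I=0$.*

**Theorem 1.** *There are absolute constants $c,\varepsilon_0>0$ such that, for all $\gamma\in(0,1)$, $p\in[2,\infty]$, $N\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$Q_p(N,\varepsilon)\ge c\,m_p(N,\varepsilon)\,\varepsilon^{-2}.$$
*The bound holds for reward-robust problems on a known one-state MDP. Moreover, $c\,\varepsilon^{-2}$ evaluations are necessary with two actions and a single known reward.*

**Remark:** For a single reward, projected gradient descent needs $O(\varepsilon^{-2})$ evaluations for every $N$. Thus robustness has a polynomial price for every $p>2$. For bounded rewards, $O(\varepsilon^{-4/3})$ actions suffice to force $\Omega(\varepsilon^{-7/3})$ evaluations.

## 5 Algorithm and Convergence

Algorithm 1 repeatedly minimizes the linearization in Proposition 1(a) over a ball of radius $r=\varepsilon/(2L)$. With $D$ as in Proposition 1(b), define
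$$X=\{x:\|x\|\le1,\ \theta+rx\in\Theta\},\qquad Y=\{Dc:\|c\|_p\le1\},$$
$$g(y)=\frac{h(D^{-1}y)-\langle D^{-1}y,\lambda_\theta\rangle}{r}.$$
Both sets are convex, compact and contained in Euclidean unit balls, and $g$ is convex and continuous. By (1),
$$U(\lambda_\theta+rJ_\theta x)=r\max_{y\in Y}\big\{y^\top B_\theta x-g(y)\big\}.\tag{4}$$

For a matrix $M$, write $F_M(x,y)=(M^\top y,-Mx)$. The algorithm stores a model $\hat B$ of $B_\theta$. Throughout, $E$ denotes the current error $B_\theta-\hat B$. One evaluation computes $F_E$ at any point.

**Algorithm 1: Trust-region descent with a persistent Jacobian model**

*Hyperparameters:* $r=\varepsilon/(2L)$, $\tau=\varepsilon\,m_p(N,\varepsilon)$ and $n_{\rm in}=\lceil8\tau/\varepsilon\rceil$. An *epoch* consists of $\lfloor r_0/r\rfloor$ outer iterations.

Start at any $\theta\in\Theta$ and repeat the following outer iteration.

1. If an epoch begins, form $D$ with $\bar\theta=\theta$ and set $\hat B=0$.
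2. Set $w=0$. Repeat (a)–(c) until $n_{\rm in}$ trials have been accepted.
   - **(a) Trial.** Find $\tilde w=(\tilde x,\tilde y)\in X\times Y$ such that, for all $w'=(x',y')\in X\times Y$,
   $$\big\langle F_{\hat B}(\tilde w)+F_E(w)+\tau(\tilde w-w),\,w'-\tilde w\big\rangle+g(y')-g(\tilde y)\ge0.\tag{5}$$
   - **(b) Accept.** If $\|F_E(\tilde w-w)\|\le\tau\|\tilde w-w\|$, record $\tilde w$ and replace $w$ by $\tilde w-F_E(\tilde w-w)/\tau$.
   - **(c) Reject.** Otherwise, $E$ or $E^\top$ stretches a block of $\tilde w-w$ by a factor greater than $\tau$. Normalize this block and its image to get unit vectors $a,b$ with $b^\top Ea>\tau$. Add $bb^\top E+Eaa^\top-(b^\top Ea)\,ba^\top$ to $\hat B$.
3. Let $\bar x$ be the average of the recorded $\tilde x$. If $\Gamma(\theta+r\bar x)\ge\Gamma(\theta)-Lr^2/4$, output $\theta$. Otherwise replace $\theta$ by $\theta+r\bar x$.

Once $F_E(w)$ is known, (5) is the optimality condition of a known strongly convex-concave problem on a compact convex set. It therefore has a solution, and finding it uses no evaluations. Each trial, including a possible model update, uses at most three evaluations.

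**Lemma 4.** *In every outer iteration,*
$$U(\lambda_\theta+rJ_\theta\bar x)\le\min_{x\in X}U(\lambda_\theta+rJ_\theta x)+Lr^2/4.$$

**Lemma 5.** *The number of rejections in a whole epoch is at most*
$$2\min\big\{(C_\gamma/\tau)^\sigma,\ N^{1-1/\sigma}C_\gamma/\tau\big\}.$$

**Theorem 2.** *Under Assumptions 1 and 2, for $0<\varepsilon\le1$, Algorithm 1 returns an $\varepsilon$-stationary point after $O(m_p(N,\varepsilon)\varepsilon^{-2})$ evaluations. Consequently, in the range of Theorem 1,*
$$Q_p(N,\varepsilon)=\Theta\big(m_p(N,\varepsilon)\,\varepsilon^{-2}\big).$$

**Remark:** The theorem counts access to the policy and the environment. For a nonconcave utility, computing $U$ or solving (5) may itself be expensive.

We finally turn to the criterion of Liu et al. Under their strong concavity and smoothness assumptions, they show that $\nabla\Gamma$ is $L_\Gamma$-Lipschitz. They measure stationarity by the gradient mapping, which for step size $1/L_\Gamma$ is
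$$G_\Gamma(\theta)=L_\Gamma\big(\theta-\operatorname{proj}_\Theta(\theta-\nabla\Gamma(\theta)/L_\Gamma)\big).$$

**Corollary 1.** *Suppose Assumptions 1 and 2 hold together with Assumptions 1–6 of Liu et al. Let $\kappa=2+L_\Gamma/L$, and let $\varepsilon$ be sufficiently small.*

*(a) A point with $\|G_\Gamma\|\le\varepsilon$ can be found with $O(m_p\varepsilon^{-2}+\sqrt\kappa\log\kappa)$ evaluations.*

*(b) For every strong concavity modulus $0<\mu\le2\varepsilon^2/(LN)$, deterministic algorithms need $\Omega(m_p\varepsilon^{-2})$ evaluations in the worst case to find such a point.*

## 6 Conclusion

We determined the deterministic policy-gradient complexity of robust general-utility RL, up to factors depending only on the discount. In this model, robustness costs a constant factor under a Euclidean gradient bound, and a factor $\min\{N^{1/4},\varepsilon^{-1/3}\}$ for bounded rewards. The results concern exact evaluations and stationarity of the robust envelope. They do not settle the complexity for randomized algorithms, for sampled trajectories, or for parameter sets of constant diameter.

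## Appendix A: Related Work

**Robust RL with General Utility.** Chen et al. (2024) treat uncertain dynamics, and Liu et al. (2026) treat uncertain utilities. Both give convergence guarantees. Paczolay et al. (2026) prove lower bounds for policy optimization with a fixed reward and noisy black-box feedback. Our evaluations are exact, and the extra cost comes from the ambiguity set.

**Minimax Lower Bounds.** The closest lower bound is the $\Omega(\varepsilon^{-3})$ result of Pan, Zheng and Li (2026) for deterministic algorithms; see also Wu, Gu and Yang (2026). It concerns general smooth saddle functions, and Theorem 2 shows that it does not extend to our model.

Our proof uses the chain and hidden-rotation method of Carmon et al. (2020). Inserting convex chains into a nonconvex chain follows Li et al. (2021) and Zhang et al. (2021). Bilinear chains appear in Ouyang and Xu (2021), and weighted differences between an entrance and an exit appear in Pan, Zheng and Li. The new elements are the clock and flags that recycle the adversary's dimensions, and the realization by a bounded-score policy.

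**Upper Bounds.** For convex functions of smooth maps, Drusvyatskiy and Paquette (2019) use $O(\varepsilon^{-2})$ full Jacobians or $\widetilde O(\varepsilon^{-3})$ Jacobian-vector products.

Karmarkar, O'Carroll and Sidford (2025) solve a fixed bilinear game of bounded $S_\sigma$ norm to accuracy $\delta$ with $O(\delta^{-\sigma/(1+\sigma)})$ products. The accept-or-update rule, the Schatten potential and the use of locally reweighted norms follow their work. We combine these with the splitting step of Tseng (2000). Applying their bound separately to each problem (4) would give $\varepsilon^{-5/2}$ for $p=2$ and $\varepsilon^{-8/3}$ for $p=\infty$. We reach the optimal exponents by keeping the model as the Jacobian moves. Related reuse of derivative information appears in Doikov, Chayti and Jaggi (2023) and Jiang, Jin and Mokhtari (2023).

## Appendix B: Proofs

### B.1 Proof of Proposition 1

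Stop a trajectory after $H$ actions, where $H$ is independent of it and $\mathbb P(H=j)=(1-\gamma)\gamma^{j-1}$. The last state-action pair then has law $\lambda_\theta$. Let $\mathbf 1_z$ indicate that this pair is $z$.

Let $P_\theta$ be the probability of a given stopped trajectory. By Assumption 1, $\nabla\log P_\theta$ has norm at most $H$ and is $H$-Lipschitz. Hence $\|\nabla P_\theta\|\le HP_\theta$. Along a unit-speed segment, the derivative of $\nabla P_\theta$ has norm at most $(H^2+H)P_\theta\le2H^2P_\theta$ almost everywhere. The geometric tail of $H$ permits summation over trajectories, which gives
$$\|\nabla\lambda_\theta(z)\|\le\mathbb E_\theta[H\mathbf 1_z],\qquad
\|\nabla\lambda_\theta(z)-\nabla\lambda_{\theta'}(z)\|\le\|\theta-\theta'\|\int_0^1\mathbb E_{\theta+t(\theta'-\theta)}[2H^2\mathbf 1_z]\,dt.\tag{6}$$

(a) Sum the second bound over $z$ and use $2\mathbb EH^2=2(1+\gamma)/(1-\gamma)^2\le L$. This shows that $\theta\mapsto\langle c,\lambda_\theta\rangle$ has an $L$-Lipschitz gradient whenever $\|c\|_\infty\le1$. Both claims follow by taking the maximum in (1).

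(b) Write $\bar\lambda=\lambda_{\bar\theta}$. Hölder's inequality gives $\sum_z\bar\lambda(z)^{1-2/p}c(z)^2\le\|c\|_p^2$, which is the first claim.

Within distance $r_0$ of $\bar\theta$ we have $P_\theta\le e^{r_0H}P_{\bar\theta}$. Define
$$K(z)=\mathbb E_{\bar\theta}\big[2H^2e^{r_0H}\,\big|\,\mathbf 1_z=1\big],\qquad C_\gamma^2=\mathbb E\big[4H^4e^{2r_0H}\big].$$
The constant $C_\gamma$ is finite because $\gamma e^{2r_0}<1$. Since $\sigma\le2$, Jensen's inequality gives $\sum_z\bar\lambda(z)K(z)^\sigma\le C_\gamma^\sigma$.

By (6), row $z$ of $B_\theta$ has norm at most $\bar\lambda(z)^{1/\sigma}K(z)$. The same holds for $(B_\theta-B_{\theta'})/\|\theta-\theta'\|$. Finally, for any matrix $M$ with rows $M_z$, concavity of $t\mapsto t^{\sigma/2}$ gives
$$\|M\|_{S_\sigma}^\sigma=\sum_z\big((MM^\top)^{\sigma/2}\big)_{zz}\le\sum_z\|M_z\|^\sigma.$$
Applying this to the two matrices proves the bounds. ∎

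### B.2 Properties of the Links

Each block of $A$ has kernel spanned by $d=(d_0,\dots,d_m)$, and $\|d\|^2\le3$. We claim that
$$\|A\|\le2m,\qquad \|A^\top y\|\ge\|y\|/\sqrt3,\qquad Ax_i=0\ \Rightarrow\ a_{ij}=b_{ij}\ \text{ for all } j.\tag{7}$$
The first claim follows from $d_l\ge m^{-1/2}$, and the third from $d_0=d_m$.

For the second claim, consider one block and put $y_0=y_{m+1}=0$. Then $(A^\top y)_l=\sqrt m\,(y_l-y_{l+1})/d_l$. By Cauchy–Schwarz,
$$\max_l|y_l|\le\sum_{l=0}^m|y_l-y_{l+1}|\le\|d\|\,\|A^\top y\|/\sqrt m.$$
Hence $\|y\|\le\sqrt3\,\|A^\top y\|$.

### B.3 Proof of Lemma 1

Assumption 2 holds because $\|\nabla f_\xi\|_p\le4^{1/p}/4\le1$. The action probabilities sum to $1$ by construction. It remains to check positivity and the score bounds.

We first bound $\varphi$ as a function of $\zeta$. Since $0\le W(w)\le|w|$, the ball constraints bound the sum of all $W$ terms by $40In$. Also $0\le\Psi\le n+1$ and $0\le\int_0^t\beta_i\le2n$. Thus $|\varphi|=O(In)=O(\Lambda^2)$.

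In the variables $(t,x,u)$, at most $2In+I+1$ partial derivatives are nonzero, and each is $O(1)$. Thus $\|\nabla\varphi\|=O(\Lambda)$.

Each variable other than $t$ occurs in $O(1)$ terms, all with bounded second derivatives. In the row of the Hessian indexed by $t$, only $O(1)$ of the $\beta_i$ contribute, and their contributions are $O(1/n)$. All absolute row sums of the Hessian are therefore $O(1)$ almost everywhere. So $\nabla\varphi$ is $O(1)$-Lipschitz.

Next we bound $R$. At most one summand is nonzero at any point. The first and second derivatives of $\omega_i$ are $O(1/n)$ and $O(1/n^2)$, and $\|Ax_i\|\le40m\sqrt n$. Writing $R'$ for the Jacobian, we obtain
$$\|R\|=O(m\sqrt n),\qquad\|R'\|=O(m),\qquad\operatorname{Lip}(R')=O(m/n).$$
Our choice of $m$ satisfies $m^{3/2+1/p}\le n^{1/2-1/p}$. Together with $k\le4nm$ and (2), this gives
$$k\|Z_z\|\le C_0k^{1/2+1/p}\le4C_0\,n/m.$$

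Each action probability has the form $\text{const}\cdot(1+e(\theta))$. For $z\ge1$, the value, gradient and gradient Lipschitz constant of $e$ are respectively
$$O(\alpha n^{3/2}/\Lambda^2),\qquad O(\alpha n/\Lambda),\qquad O(\alpha).$$
For $z=0$, all three are $O(\alpha)$. Since $n\le\Lambda$, a small absolute $\alpha$ makes all of them at most $1/4$. The policy is then positive. Its score $\nabla e/(1+e)$ has norm at most $1/3$ and Lipschitz constant at most $4/9$. ∎

### B.4 Proof of Lemma 2

Let $\theta$ be $\varepsilon$-stationary. We work at the point $\zeta=\Lambda\hat\theta$ and show that $u_I>n$ there. This suffices, because $\|\Lambda\theta-\Lambda\hat\theta\|\le\Lambda\varepsilon/(2L)\le1$.

**Step 1: first-order conditions.** Apply the optimality condition for $\hat\theta$ to (3). It gives a subgradient $y$ of the norm $\|Z\cdot\|_q$ at $R(\zeta)$, and a normal vector $\nu$ to $\Lambda\Theta$ at $\zeta$, such that
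$$\|\nabla\varphi+R'^\top y+\nu\|\le2\Lambda\varepsilon/\alpha\le1/50.$$
By (2), $\|y\|\le C_0$ and $\langle y,R\rangle=\|ZR\|_q\ge\|R\|$. Put $y_i=V_i^\top y$. At most one $\omega_i$ is nonzero, so for every $i$,
$$\omega_i\langle y_i,Ax_i\rangle\ge\omega_i\|Ax_i\|\ge0.\tag{8}$$

The part of $R'^\top y$ that comes from differentiating the $\omega_i$ has norm $O(m/\sqrt n)=O(n^{-1/6})$. We choose $n_0$ so that this is at most $1/50$, and put $\delta=1/25$.

Let $g_i=\nabla_{x_i}\varphi$. For $i=0$, read $x_0$ as $(u_1,\dots,u_I)$ and omit all terms containing $A$. Then, for $0\le i\le I$,
$$\big\|O_i(g_i+\omega_iA^\top y_i)+\nu_i\zeta_i\big\|\le\delta,\tag{9}$$
where the scalar $\nu_i\ge0$ vanishes unless $\|\zeta_i\|=\varrho_i$. The clock component gives
$$\partial_t\varphi>\delta\ \Rightarrow\ t=0,\qquad\partial_t\varphi<-\delta\ \Rightarrow\ t=In.\tag{10}$$

**Step 2: the two forces in (9) are separately small.** Every term of $\varphi$ is nonincreasing in every variable other than $t$. Hence $g_i\le0$ entrywise.

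For $i\ge1$, the vector $g_i$ is supported on the entrances and exits, and it vanishes at those with value at least $3$. The vector $g_0$ vanishes at flags with value at least $n+1$. Note that $3\sqrt{2n}\le\varrho_i/4$ for $i\ge1$, and $(n+1)\sqrt I\le\varrho_0/4$. Cauchy–Schwarz therefore gives, for all $i$,
$$-\langle g_i,x_i\rangle\le\varrho_i\|g_i\|/4.$$
Take the inner product of the vector in (9) with $\zeta_i$ and use (8). This yields $\nu_i\|\zeta_i\|\le\delta+\|g_i\|/4$. Hence
$$\|g_i+\omega_iA^\top y_i\|\le2\delta+\|g_i\|/4.\tag{11}$$

For $i\ge1$, project onto $\ker A$. The projection annihilates $A^\top y_i$. In each gate, the entrance and exit entries of $g_i$ have the same sign, and $\|d\|^2\le3$. So the projection of $g_i$ has norm at least $\|g_i\|/\sqrt3\ge\|g_i\|/2$. Now (11) gives
$$\|g_i\|\le8\delta<1,\qquad\omega_i\|A^\top y_i\|\le12\delta<1/\sqrt3.\tag{12}$$
For $i=0$, the first bound follows directly from (11).

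**Step 3: consequences.** The terms of $\varphi$ all contribute to $g_i$ with the same sign. By (12), no term can have a partial derivative of $-1$ or less in an $x$- or $u$-variable. We obtain three facts.

- (i) If $\varphi$ contains a term $-\psi(b)\Phi(a)$ and $b\ge1$, then $a>2$. Indeed, $\Phi$ excludes $a\in[-1,2]$, and $W$ excludes $a\le-1$.
- (ii) For $i\ge1$, either $u_i<1$ or $u_i>n$, because of $\Psi$. We call these cases *off* and *on*, and regard flag $0$ as on.
- (iii) If $\omega_i=1$, then $Ax_i=0$. Otherwise (8) gives $\|y_i\|\ge1$, and (7) contradicts (12).

We claim that flags $i-1$ and $i$ agree whenever $\chi_i(t)=1$.

Suppose flag $i-1$ is on. Then $\omega_i=1$, so $a_{ij}=b_{ij}$ for all $j$ by (iii) and (7). Applying (i) gate by gate gives $b_{in}>2$, and then $u_i>2$. So flag $i$ is on by (ii).

Conversely, suppose flag $i$ is on. If $i\ge2$, apply (i) to the term $-\psi(u_i)\Phi(u_{i-1})$, and then (ii), to see that flag $i-1$ is on. If $i=1$, this holds by convention.

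**Step 4: the clock.** By the claim and the properties of the $\beta_i$, all flags with $\beta_i(t)>0$ agree. We have
$$\partial_t\varphi=1-2\sum_i\beta_i(t)\,\psi(u_i/n).$$
If these flags are off, then $\psi(u_i/n)\le3/n^2\le1/4$, so $\partial_t\varphi\ge1/2$. By (10), $t=0$. This is impossible, since $\beta_0(0)=1$ and flag $0$ is on.

Hence these flags are on, and $\partial_t\varphi=-1$. By (10), $t=In$. Since $\beta_I(In)=1$, flag $I$ is on. ∎

### B.5 Proof of Lemma 3

The answer to a query $(\theta,c,v)$ is determined by $\varphi$, $\nabla\varphi$, $R$, $R'v$ and $R'^\top c'$ at $\Lambda\theta$, where
$$c'=Z^\top\big(c(z,+)-c(z,-)\big)_{z\ge1}\in\mathbb R^k.$$
Give row $(j,l)$ of $A$ in stage $i$, and the corresponding column of $V_i$, the number of the variable $x_{ijl}$. A row numbered $\iota$ then involves only variables $\iota-1$ and $\iota$.

On receiving query number $\iota\le T$, we fix up to two new columns.

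- We choose the column of the appropriate $O_i$ that defines variable $\iota$. It is a unit vector orthogonal to the earlier columns of $O_i$, and to the $i$-th blocks of the points and directions of queries $1,\dots,\iota$. There are fewer than $3T$ constraints.
- If some $V_i$ has a column numbered $\iota$, we choose it too. It is a unit vector orthogonal to the earlier columns of $V_i$. It is also orthogonal to $c'$ for every query $\iota'\le\iota$ such that variable $\iota'$ belongs to $x_i$. There are fewer than $2n(m+1)=k$ constraints.

Both choices are possible. It remains to check that the answer to query $\iota$ is the same for every completion that obeys these rules. In any such completion, the point and direction of query $\iota$ vanish in all variables numbered $\iota$ or higher.

*The scalar part.* The functions $\psi,\psi',W',\Psi'$ all vanish at $0$. So the partial derivative of $\varphi$ in a variable is zero when that variable, its immediate predecessor and all later variables are zero. Thus $\varphi$ and $\nabla\varphi$ depend only on columns numbered at most $\iota$.

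*The links.* At most one stage $i$ has $\chi_i(t)\ne0$, and only that stage contributes to $R$ and $R'$. There are three cases.

1. Variable $\iota$ precedes $x_i$. Then $u_{i-1}=0$, so $R=0$ and $R'=0$.
2. Variable $\iota$ belongs to $x_i$. Then $Ax_i$, the image of the query direction under $AO_i^\top$, and $V_i^\top c'$ are supported on rows numbered at most $\iota$. Hence $A^\top V_i^\top c'$ is supported on variables numbered at most $\iota$. The flag $u_{i-1}$ is already determined. So $R$, $R'v$ and $R'^\top c'$ involve only fixed columns.
3. Variable $\iota$ follows $x_i$. Then all columns that enter $\omega_iV_iAx_i$ are already fixed.

The answers are therefore consistent with the final instance. Since $u_I$ is variable number $T$, it vanishes at all of the first $T$ query points. ∎

### B.6 Proof of Theorem 1

Set $\Lambda=\alpha/(100\varepsilon)$, and choose $\varepsilon_0$ so that $\Lambda\ge n_0$. Regard the output of the algorithm as one more query. For any integer $n$ with $n_0\le n\le\Lambda$, Lemmas 1–3 show that the number of evaluations must be at least
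$$T\ge In(m+1)\ge\tfrac12\Lambda^2(m+1).$$

For the single-reward statement, take $n=n_0$ and $m=0$. Each gate is then one variable, $A$ has no rows, and $R=0$. Keep only the two actions $(0,\pm)$, with probabilities $\frac12\pm\alpha\varphi/\Lambda^2$. The three proofs apply with the terms containing $A$ or $R$ deleted. This gives $\Omega(\varepsilon^{-2})$.

For the general statement, take
$$n=\Big\lfloor\min\big\{\Lambda,\ (N/18)^{\frac{3p+2}{4p}}\big\}\Big\rfloor.$$
If $n<n_0$, then $N$ is bounded by an absolute constant. In that case $m_p=O(1)$ and the single-reward bound suffices.

Otherwise, the number of actions is $4k+2\le18nm\le18n^{4p/(3p+2)}\le N$. Moreover,
$$m+1\ge n^{\frac{p-2}{3p+2}}=\Omega\big(m_p(N,\varepsilon)\big).$$
This proves the bound. ∎

### B.7 Proof of Lemma 4

Write $B=B_\theta$ and $\mathcal L(x,y)=y^\top Bx-g(y)$. Consider an accepted trial, and let $w^+$ be the new value of $w$. We have
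$$F_B(\tilde w)=F_{\hat B}(\tilde w)+F_E(w)+F_E(\tilde w-w).$$
Hence (5) gives, for all $w'\in X\times Y$,
$$\begin{aligned}
\mathcal L(\tilde x,y')-\mathcal L(x',\tilde y)
&=\langle F_B(\tilde w),\tilde w-w'\rangle+g(\tilde y)-g(y')\\
&\le\tau\langle w-w^+,\tilde w-w'\rangle\\
&=\tfrac\tau2\big(\|w-w'\|^2-\|w^+-w'\|^2+\|w^+-\tilde w\|^2-\|w-\tilde w\|^2\big).
\end{aligned}$$
The acceptance test says that $\|w^+-\tilde w\|\le\|w-\tilde w\|$, so the last two terms may be dropped.

Rejections change neither $w$ nor $B$. We can therefore telescope over the accepted trials, starting from $w=0$. Using $\|w'\|^2\le2$ and the convexity of $g$, the averages $\bar x,\bar y$ satisfy
$$\mathcal L(\bar x,y')-\mathcal L(x',\bar y)\le\tau/n_{\rm in}\le\varepsilon/8.$$
Maximize over $y'$, and bound $\mathcal L(x',\bar y)$ by $\max_y\mathcal L(x',y)$. By (4), the suboptimality of $\bar x$ is at most $r\varepsilon/8=Lr^2/4$. ∎

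### B.8 Proof of Lemma 5

Let $(s,C)$ be either $(\sigma,C_\gamma)$ or $(1,N^{1-1/\sigma}C_\gamma)$. Proposition 1(b) holds with the norm $S_s$ and the constant $C$ in both cases. In the second case this follows from Hölder's inequality, since all matrices have rank at most $N$.

A rejection replaces $E$ by $E^+=(\mathrm{Id}-bb^\top)E(\mathrm{Id}-aa^\top)$. We have
$$\tfrac12\big[E+(\mathrm{Id}-2bb^\top)E(\mathrm{Id}-2aa^\top)\big]=(b^\top Ea)\,ba^\top+E^+.$$
The left side has $S_s$ norm at most $\|E\|_{S_s}$, because reflections preserve singular values. The two terms on the right have orthogonal row spaces and orthogonal column spaces. Hence
$$\|E^+\|_{S_s}^s\le\|E\|_{S_s}^s-\tau^s.$$

An epoch starts with $\|E\|_{S_s}\le C$, and its policy path has length at most $r_0\le1/4$. By Proposition 1(b), policy updates increase $\|E\|_{S_s}$ by at most $C/4$ in total. The norm thus stays below $2C$, and its $s$-th power increases by at most $s(2C)^{s-1}C/4\le C^s$ in total. So there are at most $2C^s/\tau^s$ rejections. ∎

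### B.9 Proof of Theorem 2

Suppose $\theta$ is not $\varepsilon$-stationary, so that $\ell:=\|\hat\theta-\theta\|>r$. The objective defining $\hat\theta$ is $L$-strongly convex, which gives $\Gamma(\hat\theta)\le\Gamma(\theta)-\frac32L\ell^2$. By Proposition 1(a),
$$U\big(\lambda_\theta+J_\theta(\hat\theta-\theta)\big)\le\Gamma(\theta)-L\ell^2.$$
The point $x=(\hat\theta-\theta)/\ell$ lies in $X$. By convexity of $U$,
$$U(\lambda_\theta+rJ_\theta x)\le\Gamma(\theta)-L\ell r<\Gamma(\theta)-Lr^2.$$
Lemma 4 and Proposition 1(a) now give $\Gamma(\theta+r\bar x)<\Gamma(\theta)-Lr^2/4$. So the algorithm stops only at an $\varepsilon$-stationary point.

Since $\max\Gamma-\min\Gamma\le2$, there are at most $1+8/(Lr^2)=O(\varepsilon^{-2})$ outer iterations. Each has $n_{\rm in}=O(m_p)$ accepted trials. A full epoch has at least $1/\varepsilon$ iterations, so there are $O(1/\varepsilon)$ epochs.

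It remains to count rejections. In terms of $\sigma$,
$$m_p=\min\big\{N^{(1-1/\sigma)/2},\ \varepsilon^{-(\sigma-1)/(\sigma+1)}\big\}.$$
If the first term attains the minimum, then $N^{1-1/\sigma}/\tau=m_p/\varepsilon$. If the second does, then $\tau^{-\sigma}=m_p/\varepsilon$. In both cases Lemma 5 gives $O(m_p/\varepsilon)$ rejections per epoch. The total number of evaluations is $O(m_p\varepsilon^{-2})$. ∎

### B.10 Proof of Corollary 1

By Danskin's theorem, $\nabla\Gamma(\theta)=J_\theta^\top\nabla f_{\xi^\star}(\lambda_\theta)$ for the maximizer $\xi^\star$. Computing it takes two evaluations.

(a) Use Theorem 2 to find an $(\varepsilon/4)$-stationary point $\theta$. Optimality of $\hat\theta$ gives a normal vector $\nu$ at $\hat\theta$ with $\|\nabla\Gamma(\hat\theta)+\nu\|\le\varepsilon/4$. Hence $\|G_\Gamma(\hat\theta)\|\le\varepsilon/4$.

The map $G_\Gamma$ is $3L_\Gamma$-Lipschitz, so it suffices to approximate $\hat\theta$ within distance $\varepsilon/(4L_\Gamma)$. The objective defining $\hat\theta$ is $L$-strongly convex and $(L_\Gamma+2L)$-smooth, and $\theta$ is within distance $\varepsilon/(8L)$ of its minimizer. The accelerated projected gradient method (Nesterov 2013) reaches the required distance with $O(\sqrt\kappa\log\kappa)$ gradients.

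(b) Take the instances of Theorem 1 for accuracy $6\varepsilon$, and subtract $\frac\mu2\|\xi\|^2$ from the utility. In the single-reward case, take $\Xi=\{0\}$. Since $\|\xi\|^2\le N$, the envelope decreases by an amount in $[0,\varepsilon^2/L]$. Both proximal objectives are $L$-strongly convex, so their minimizers are within distance $\varepsilon/L$ of each other.

Suppose $\|G_\Gamma(\theta)\|\le\varepsilon$ for the modified envelope, and let $\theta^+=\theta-G_\Gamma(\theta)/L_\Gamma$. The vector $\nu=G_\Gamma(\theta)-\nabla\Gamma(\theta)$ is normal to $\Theta$ at $\theta^+$, and $\|\nabla\Gamma(\theta^+)+\nu\|\le2\varepsilon$. By strong convexity, $\theta^+$ is within distance $2\varepsilon/L$ of its proximal point for the modified envelope. It is therefore within distance $3\varepsilon/L$ of its proximal point for the original envelope.

So $\theta^+$ is $6\varepsilon$-stationary for the original instance. It costs only two further evaluations, and Theorem 1 applies. ∎
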